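\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{How many directional proximal steps make one proximal step?}
\author{Claude}
\date{Autonomous unpublished manuscript}

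\begin{document}
\maketitle

\begin{abstract}
The directional proximal point method of Hwang and Yueh replaces an $n$-dimensional proximal problem with a scalar one. We ask how many of these scalar problems are needed to recover a single proximal step. The answer is $\Theta(n^2)$, already for convex quadratics at inverse polynomial accuracy. More generally, if proximal problems can be solved exactly on arbitrary affine subspaces of dimension $m<n$, then $\Theta(n(n-m)/m)$ of them are necessary and sufficient. The lower bound holds for adaptive randomized algorithms with exact real arithmetic. Along the way, we show that solving a positive definite linear system to inverse polynomial accuracy takes at least $n(n+1)/2-1$ linear measurements of its matrix, which is one fewer than it takes to read the matrix. The proof rests on the fact that a chord of the positive semidefinite cone ends at singular matrices.
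\end{abstract}

\section{Introduction}

Each iteration of the proximal point method (PPM) for a convex function $f$ on $\R^n$ evaluates
\begin{align*}
\prox_{tf}(\bx)=\arg\min_{\bu\in\R^n} f(\bu)+\frac1{2t}\|\bu-\bx\|^2 .
\end{align*}
Because this is expensive for large $n$, Hwang and Yueh \cite{HY} restrict the minimization to a ray with unit direction $\bar\bp$:
\begin{align}\label{dprox}
\prox^{\bar\bp}_{tf}(\bx)=\bx+w^*\bar\bp,\qquad w^*=\arg\min_{w\ge0}f(\bx+w\bar\bp)+\frac{w^2}{2t}.
\end{align}
They call the resulting iteration Direction PPM and propose it as an inexpensive substitute for PPM (see also \cite{CHH}, and \cite{IS} for gradient directions). This raises the question of the exchange rate between the two operators. If base points, directions and parameters may be chosen freely, how many evaluations of (\ref{dprox}) does one proximal step cost? How does the cost fall as the subproblems grow from dimension $1$ to dimension $n$?

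We treat both questions through one operation. An \emph{$m$-dimensional call} submits a point $\bx\in\R^n$ and a matrix $P\in\R^{n\times m}$, and receives
\begin{align}\label{call}
\bw^*=\arg\min_{\bw\in\R^m}f(\bx+P\bw)+\tfrac12\|\bw\|^2\qquad\text{and}\qquad f(\bx+P\bw^*).
\end{align}
The choice $P=0$ gives a function value, and $P=\sqrt t\,I$ gives a PPM step. The choice $P=\sqrt t\,\bar\bp$ gives (\ref{dprox}) for both directions $\pm\bar\bp$. Conversely, those two directional steps and their function values determine the answer to that call. Intermediate values of $m$ include proximal steps on blocks of coordinates and on random subspaces.

Our main result (Theorem \ref{main}) is that one proximal step of a convex quadratic, computed to inverse polynomial accuracy, costs
\begin{align*}
\Theta\!\left(\frac{n(n-m)}{m}\right)\quad\text{calls, for every }1\le m<n .
\end{align*}
The constants are absolute and there are no logarithmic factors. Thus $\Theta(n^2)$ directional steps are needed, and even an exact solver for subproblems with $0.99n$ variables must be called $\Omega(n)$ times. For $m\le n/2$, general convex functions are harder than quadratics by at most a logarithmic factor (Proposition \ref{upper}). Merely halving the distance to the proximal point is easier by at most a logarithmic factor (Corollary \ref{half}).

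The lower bound does not follow from counting unknowns, since the proximal point has only $n$ coordinates and a candidate can be checked with about $n/m$ calls. We argue instead that an algorithm with few calls leaves the Hessian undetermined along a whole chord of the positive semidefinite cone. If its output solves the linear system along that chord, then the right-hand side is almost orthogonal to the kernel at the singular end of the chord. Such endpoints are too rare to account for a constant probability of success. For large $m$ there is a second difficulty. The answer to a call depends on about $m^2/2$ parameters of the Hessian, although it consists of only $m+1$ numbers. We handle this by placing the hard part of the problem in a hidden subspace.

Section \ref{related} compares these results with known bounds. Section \ref{calls} gives the upper bounds and describes what a sequence of calls reveals. Section \ref{lower} contains the lower bounds, and Section \ref{conc} concludes.

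\medskip\noindent{\bf Notation:}\\
$\bullet$ Vectors are set in bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.\\
$\bullet$ $\Sym^d$ is the space of symmetric $d\times d$ matrices, and $\Sym^d_+$ is its positive semidefinite cone.\\
$\bullet$ $f_H(\bx)=\frac12\bx^\top H\bx$, and $D=n(n+1)/2$ is the dimension of $\Sym^n$.

\section{Related works}\label{related}

Lower bounds are known for proximal oracles of the summands of a finite sum \cite{WS} and for weak proximal oracles \cite{Garber}. We know of no earlier determination of the complexity of exact proximal steps on subspaces. The closest results concern gradients and function values.

\subsection{Differentiable convex functions}

Powell's conjugate direction method minimizes a quadratic with about $n^2$ exact line searches \cite{Powell}. Corollary \ref{lines} shows that this order cannot be improved, even with randomization and an inverse polynomial error. Rabin \cite{Rabin} proved a quadratic lower bound for solving linear equations exactly from scalar products with the rows of the matrix. Adaptive linear measurements of a matrix have also been studied for testing problems \cite{RWZ,NSW}. Theorem \ref{linear} covers randomized algorithms, approximate solutions and arbitrary linear measurements together.

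Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} proved that randomized algorithms need $\Omega(n)$ gradients to minimize a quadratic to inverse polynomial accuracy. A call to $f_H$ is determined by $m+1$ gradients, so their theorem gives $\Omega(n/m)$ calls. Our bound is larger by a factor of order $n-m$. We take from their work the idea of exploiting the least eigenvalue of a Wishart matrix. Their proof uses the fact that a smaller Wishart matrix remains after conditioning on matrix--vector products. That fact is unavailable for the measurements considered here, and the chord argument replaces it.

\subsection{Non-differentiable convex functions}

A Lipschitz convex function can be minimized with $n^2$ function values, up to logarithmic factors \cite{Protasov,LSV}. Kerger \cite{Kerger} recently proved a deterministic lower bound of order $n^2/\log n$ for exact values, and Zhang et al.\ \cite{Zhang} obtained a randomized bound that is quadratic up to logarithms. These results use non-differentiable functions and apply at a much coarser accuracy than ours. At our accuracy, we remove the logarithm and determine the number of values needed for quadratics to within one.

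An approximate $m$-dimensional call can be simulated with roughly $m^2$ values. Lower bounds for values therefore suggest only $n^2/m^2$ calls, and they do not cover exact calls. For $m\le n/2$, the correct order is $n^2/m$. Our hidden subspace is related to the construction that Marsden, Sharan, Sidford and Valiant \cite{MSSV} used for memory lower bounds, in which queries are informative only near the kernel of a random matrix.

\section{Characterization of calls}\label{calls}

An algorithm makes a fixed number of calls. Each query, and the output, is a Borel function of the earlier answers and a random seed. Computation between calls is unrestricted. We absorb the parameter $t$ of the target step into $f$.

\begin{defn}\label{problem}
Fix a unit vector $\bb\in\R^n$. An algorithm \emph{computes the proximal step} if, for every $H$ with $0\preceq H\preceq n^{60}I$, its output on $f_H$ is within $n^{-90}$ of $\prox_{f_H}(\bb)=(I+H)^{-1}\bb$ with probability at least $2/3$. Let $N(n,m)$ be the least number of $m$-dimensional calls made by such an algorithm.
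\end{defn}

The exponents $60$ and $90$ have not been optimized. To pass from proximal steps to linear systems, let $H\succ0$ and $\by=(I+tH)^{-1}\bb$. Then $tH\by=\bb-\by$, so for every $\hat\by$,
\begin{align}\label{resid}
\|\by\|\le\frac1{t\lambda_{\min}(H)},\qquad
\|H(t\hat\by)-\bb\|\le t\|H\|\,\|\hat\by-\by\|+\frac1{t\lambda_{\min}(H)}.
\end{align}

\subsection{Computing a proximal step from calls}

\begin{lem}\label{sim}
Let $t>0$, and let $h$ be a known convex polynomial of degree at most two. A call to $tf+h$ can be answered with one call to $f$.
\end{lem}
\begin{proof}
After division by $t$, the objective of the call is $f(\bx+P\bw)+\frac12\|R(\bw-\bw_0)\|^2$ plus a constant, with a known invertible $R$ and a known $\bw_0$. Submit the point $\bx+P\bw_0$ and the matrix $PR^{-1}$.
\end{proof}

In particular, our lower bounds also apply to locating the minimizer of the strongly convex quadratic $f_H+\frac12\|\cdot-\bb\|^2$ by calls to that function.

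\begin{prop}\label{upper}
Let $1\le m<n$.\\
(i) For every $H\succeq0$, the point $\prox_{f_H}(\bb)$ can be found exactly with at most $3n(n-m)/m$ calls.\\
(ii) Let $f:\R^n\to\R$ be convex and $L$-Lipschitz on the ball of radius $3$ about $\bb$, where $L\ge1$, and suppose that $\|\prox_f(\bb)-\bb\|\le1$. For $0<\epsilon\le1/2$, a point within $\epsilon$ of $\prox_f(\bb)$ can be found with probability at least $2/3$ using $O\big((n^2/m)\log(L/\epsilon)\big)$ calls.
\end{prop}
\begin{proof}
(i) Suppose that $m\le n/2$. Let $P$ consist of $m$ columns of the identity, and put $M=I+P^\top HP$. The answer at $\bx$ is $\bw^*=-A\bx$ with $A=M^{-1}P^\top H$, so $n$ calls determine $A$. Since $AP=I-M^{-1}$, they also determine $P^\top H=MA$. Hence $H$ is known after $n\lceil n/m\rceil\le3n(n-m)/m$ calls.

Suppose that $m>n/2$, and let $P$ consist of the first $m$ columns of the identity. For $\bz\in\R^{n-m}$, the call at $(b_1,\dots,b_m,\bz)$ finds the minimizer $\bu(\bz)$ of $f_H+\frac12\|\cdot-\bb\|^2$ among points whose last coordinates are $\bz$. The map $\bu(\cdot)$ is affine, so it is known after $n-m+1$ calls. Its image contains the proximal point and has dimension $n-m<m$. One more call, based at the projection of $\bb$ onto that image and using an orthonormal basis of its direction space, finds the proximal point. Finally, $n-m+2\le3n(n-m)/m$.

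(ii) See Appendix \ref{appB}.
\end{proof}

\subsection{The likelihood of a transcript}

Exact answers may have singular distributions, so we add a little noise. In a \emph{noisy call} to $f_H$, the answer $(\bw,a)\in\R^m\times\R$ is determined by
\begin{align}\label{noisy}
\big(\bw+P^\top H\bu,\ a-\tfrac12\bu^\top H\bu\big)=\sigma\bg,\qquad \bu=\bx+P\bw,
\end{align}
where $\bg\in\R^{m+1}$ is a fresh standard Gaussian vector. For $\sigma=0$, this is (\ref{call}). A \emph{linear measurement} submits $W\in\Sym^n$ and receives $\tr(WH)$. Its noisy version adds a fresh Gaussian variable of variance $\sigma^2$. None of our estimates will depend on $\sigma$.

\begin{lem}\label{lusin}
Let $H$ be a random element of $\Sym^n_+$, and let $\by(H)\in\R^n$ be a Borel function of $H$. Suppose that a randomized algorithm with exact answers outputs a point within $\epsilon$ of $\by(H)$ with probability greater than $p$, and let $\epsilon'>\epsilon$. Then, for some $\sigma>0$, a deterministic algorithm with the same number of noisy answers outputs a point within $\epsilon'$ of $\by(H)$ with probability greater than $p$. This holds both for calls and for linear measurements.
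\end{lem}
\begin{proof}
Fix a seed for which the success probability exceeds $p$. Each query, and the output, is now a Borel map between Euclidean spaces. By the theorems of Lusin and Tietze, it agrees with a continuous map outside a set of arbitrarily small measure under the law of the preceding exact answers. Replacing all these maps by continuous ones changes the run with arbitrarily small probability. For $H\succeq0$, an answer is continuous in the query and the noise. Hence the output of the modified algorithm converges to its noiseless value as $\sigma\to0$, and Fatou's lemma completes the proof.
\end{proof}

Consider a deterministic algorithm with $N$ noisy calls. Its transcript $\tau=(\bw_j,a_j)_{j\le N}$ determines all the queries $(\bx_j,P_j)$ and the points $\bu_j=\bx_j+P_j\bw_j$. Let $\varphi_\sigma$ be the density of $\sigma\bg$. A change of variables in (\ref{noisy}) shows that the density of $\tau$ given $H$ is $\Lambda_\tau(H)=\Phi_\tau(H)\,|J_\tau(H)|$, where
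\begin{align}\label{like}
\Phi_\tau(H)=\prod_{j=1}^N\varphi_\sigma\big(\bw_j+P_j^\top H\bu_j,\ a_j-\tfrac12\bu_j^\top H\bu_j\big),\qquad
J_\tau(H)=\prod_{j=1}^N\det(I+P_j^\top HP_j).
\end{align}
We use three properties of this formula.
\begin{itemize}
\item[(L1)] For fixed $\tau$, the factor $\Phi_\tau$ depends on $H$ only through $(m+1)N$ linear functionals. These are in turn determined by $H\bu_1,\dots,H\bu_N$.
\item[(L2)] $J_\tau$ is a polynomial in $H$ of degree at most $mN$.
\item[(L3)] $\int\Lambda_\tau(H)\,d\tau\le1$ for every $H\in\Sym^n$, semidefinite or not. Indeed, integrate out the answers from last to first. Each factor integrates to $1$, or to $0$ if its determinant vanishes.
\end{itemize}

\section{Lower bound analysis}\label{lower}

\subsection{Chords of the positive semidefinite cone}

Let $2\le d\le n$. Throughout, $G$ has density proportional to $e^{-\tr G}$ on $\Sym^d_+$, which is a Wishart distribution. The substitution $G=G'+sI$ gives $\Pr(\lambda_{\min}(G)\ge s)=e^{-ds}$, and scaling gives $\E\tr G=d(d+1)/2$. Therefore the event
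\begin{align}\label{good}
\mathcal G=\{\lambda_{\min}(G)\ge n^{-2},\ \tr G\le n^3\}
\end{align}
has probability at least $1-2/n$.

The matrix $G/\tr G$ is uniform on the trace-one section of the cone. For $\eta<1/d$, the part of that section where $\lambda_{\min}\ge\eta$ is a copy of it scaled by $1-d\eta$. Hence $\Pr(\lambda_{\min}(G)\le\eta\tr G)\le d^3\eta$. By orthogonal invariance, a unit eigenvector $\bv$ for $\lambda_{\min}(G)$ is uniform on the sphere up to sign and independent of the eigenvalues. A uniform unit vector satisfies $\Pr(|\bv^\top\bc|\le s)\le s\sqrt d$ for each unit $\bc$. Thus
\begin{align}\label{rare}
\Pr\big(\lambda_{\min}(G)\le\eta\tr G,\ |\bv^\top\bc|\le s\big)\le d^{7/2}\eta s .
\end{align}

\begin{defn}
Let $\tau$ be an observation with density $\ell_\tau(G)$ given $G$, and let $\Delta_\tau\in\Sym^d$ be a nonzero traceless matrix depending measurably on $\tau$. The \emph{chord} of $(G,\tau)$ is $\mathcal C=(G+\R\Delta_\tau)\cap\Sym^d_+$. It is \emph{flat} if $\sup_{\mathcal C}\ell_\tau\le2\inf_{\mathcal C}\ell_\tau$.
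\end{defn}

\begin{lem}\label{chord}
Let $\bc\in\R^d$ be a fixed unit vector, and let $\bx_\tau\in\R^d$ be a Borel function of $\tau$. For every $\epsilon>0$,
\begin{align*}
\Pr\big(\mathcal C\text{ is flat and }\|G\bx_\tau-\bc\|\le\epsilon\big)\le12\,d^{7/4}\sqrt\epsilon .
\end{align*}
\end{lem}
\begin{proof}
Put $\rho=d^{-7/4}\sqrt\epsilon$. We may assume that the claimed bound is less than $1$, so that $\epsilon<\rho/2$.

The trace is constant on $\mathcal C$. Almost surely, therefore, $\mathcal C$ is a nondegenerate compact segment $\{(1-s)G_0+sG_1:0\le s\le1\}$ with singular endpoints, and the density of $G$ is constant on it. By Fubini's theorem, the position $s$ of $G$ given $(\tau,\mathcal C)$ has density proportional to $\ell_\tau$. On a flat chord, this density lies between $1/2$ and $2$. Let $R$ be the maximum of $\|G'\bx_\tau-\bc\|$ over $G'\in\mathcal C$.

First consider flat chords with $R>\rho$. The residual vector is affine in $s$. If its norm is at most $\epsilon$ somewhere, then its derivative has norm at least $\rho-\epsilon\ge\rho/2$. The set where its norm is at most $\epsilon$ thus has length at most $4\epsilon/\rho$. These chords contribute at most $8\epsilon/\rho=8d^{7/4}\sqrt\epsilon$.

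Next we show that flat chords with $R\le\rho$ are rare. For small $\eta>0$, let $\mathcal E_\eta$ be the event that $\mathcal C$ is flat, $R\le\rho$, and $\eta\|\bx_\tau\|\tr G\le\rho$. This event is determined by $(\tau,\mathcal C)$, so conditionally on it we have $s\le\eta$ with probability at least $\eta/2$. In that case, testing $G$ on a kernel vector of $G_0$ gives $\lambda_{\min}(G)\le\eta\tr G$. The eigenvector $\bv$ then satisfies
\begin{align*}
|\bv^\top\bc|\le\|G\bx_\tau-\bc\|+\lambda_{\min}(G)\|\bx_\tau\|\le2\rho .
\end{align*}
By (\ref{rare}), $\frac\eta2\Pr(\mathcal E_\eta)\le2d^{7/2}\eta\rho$. Letting $\eta\downarrow0$ shows that flat chords with $R\le\rho$ have total probability at most $4d^{7/2}\rho=4d^{7/4}\sqrt\epsilon$.
\end{proof}

\begin{thm}\label{linear}
Let $d=n\ge2$. If a randomized algorithm makes at most $D-2$ adaptive exact linear measurements of $G$ and outputs $\hat\bx$, then for every $\epsilon>0$,
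\begin{align*}
\Pr(\|G\hat\bx-\bb\|\le\epsilon)\le12\,n^{7/4}\sqrt\epsilon .
\end{align*}
\end{thm}
\begin{proof}
The proof of Lemma \ref{lusin} applies unchanged to the error $\|G\hat\bx-\bb\|$, which is continuous in $\hat\bx$. As the bound is continuous in $\epsilon$, it suffices to treat deterministic algorithms with noisy measurements. The transcript determines the submitted matrices $W_j$. Choose $\Delta_\tau\ne0$ orthogonal to $I$ and to all the $W_j$, which imposes at most $D-1$ conditions. The likelihood is then constant on every chord, and Lemma \ref{chord} applies.
\end{proof}

This already settles the question for the operator (\ref{dprox}).

\begin{cor}\label{lines}
Let $n\ge4$. Computing the proximal step in the sense of Definition \ref{problem} requires\\
(i) at least $D-1$ function values, whereas $D$ values suffice;\\
(ii) at least $n^2/6$ queries, if each query reveals the entire restriction of $f$ to a line;\\
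(iii) more than $n-\sqrt{6n}$ iterations, if each iteration reveals one gradient and one such restriction.
\end{cor}
\begin{proof}
Run the algorithm on $f_{tG}$, with $d=n$ and $t=n^{57}$. On $\mathcal G$ we have $\|tG\|\le n^{60}$, and (\ref{resid}) turns a successful output into a residual of at most $2n^{-30}$. This happens with probability at least $\frac23(1-2/n)\ge\frac13$. By Theorem \ref{linear}, the algorithm cannot be implemented with $D-2$ linear measurements.

A value is one measurement, and the values at $\be_i$ and $\be_i+\be_j$ ($i<j$) determine the matrix. This proves (i). A restriction to a line is determined by three measurements, and $(D-1)/3\ge n^2/6$. This proves (ii). For (iii), skip measurements that are linear combinations of earlier ones. Then $j$ iterations need at most $D-(n-j)(n-j+1)/2+3j$ measurements, which is at most $D-2$ when $j\le n-\sqrt{6n}$.
\end{proof}

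\subsection{Exposed subspaces}\label{exposed}

The same argument yields only $\Omega(n^2/m^2)$ calls of dimension $m$. To do better, we must keep the determinants in (\ref{like}) nearly constant along a chord without fixing the matrices $P_j^\top HP_j$. We do so by moving $H$ only on a subspace that the calls have barely touched. Put
\begin{align*}
k=n-m,\qquad d=\lfloor k/8\rfloor,\qquad r=\lfloor d/4\rfloor,\qquad \kappa=n^{-5},
\end{align*}
and assume that $k$ exceeds a large absolute constant. A \emph{frame} is a matrix $Q\in\R^{n\times d}$ with $Q^\top Q=I$. Given a transcript, let $E_j$ be the range of $P_j$.

\begin{defn}\label{hiddendef}
A frame $Q$ is \emph{hidden} from $\tau$ if there is a subspace $F\subset\R^d$ with $\dim F\le d/2$ such that, for all unit $\bv\in\R^d$,
\begin{align*}
\dist\Big(Q\bv,\bigcup_jE_j\Big)\le\kappa^2\quad\Longrightarrow\quad\dist(\bv,F)\le2\kappa .
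\end{align*}
Otherwise $Q$ is \emph{exposed}.
\end{defn}

\begin{lem}\label{haar}
Fix a transcript with $N\le n^2$, a frame $Q_0$, and a subspace $Y\subset\R^n$ with $\dim Y\le r$. Let $O$ be uniform among the orthogonal maps that fix $Y$ pointwise. Then $Q=OQ_0$ is exposed with probability at most $n^{-5dr}$.
\end{lem}
\begin{proof}
Take a $\kappa^2$-net of the unit sphere of $\R^d$ with at most $(3/\kappa^2)^d$ points. Choose net points $\bv_1,\bv_2,\dots$ for as long as possible, subject to
\begin{align}\label{greedy}
\dist(Q\bv_i,E_{j_i})\le2\kappa^2\ \text{ for some }j_i,\qquad \dist(Q\bv_i,Y_i)\ge\kappa,
\end{align}
where $Y_i=Y+\spn(Q\bv_1,\dots,Q\bv_{i-1})$. Suppose that no $\bv_i$ can be chosen for some $i\le r$. Then $F=Q^\top Y_i$ has dimension at most $2r\le d/2$. If $\bv$ satisfies the premise in Definition \ref{hiddendef}, its nearest net point satisfies the first condition in (\ref{greedy}), and so fails the second. Thus $\dist(\bv,F)\le\kappa+\kappa^2\le2\kappa$, and $Q$ is hidden. Exposure therefore implies (\ref{greedy}) for some sequence $(\bv_i,j_i)_{i\le r}$.

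Fix such a sequence. The second condition in (\ref{greedy}) does not depend on $O$, so we may assume that it holds. Given $Q\bv_1,\dots,Q\bv_{i-1}$, the component of $Q\bv_i$ orthogonal to $Y_i$ is $s\bg$, where $s\ge\kappa$ and $\bg$ is uniform on the unit sphere of $Y_i^\perp$. We have $\dim(Y_i^\perp\cap E_{j_i}^\perp)\ge k-2r\ge4d+2$. Let $\Pi$ project onto a $4d$-dimensional subspace of this intersection. The first condition in (\ref{greedy}) forces $\|\Pi\bg\|\le2\kappa$.

The variable $\|\Pi\bg\|^2$ has a beta distribution with parameters $2d$ and $\beta$, where $1\le\beta\le n/2-2d$. Hence
\begin{align*}
\Pr(\|\Pi\bg\|\le2\kappa)\le(2\kappa)^{4d}\,\frac{\Gamma(2d+\beta)}{\Gamma(2d+1)\Gamma(\beta)}\le(16n^2\kappa^4)^d .
\end{align*}
A union bound over the sequences gives
\begin{align*}
\Pr(Q\text{ is exposed})\le\big[N(3/\kappa^2)^d(16n^2\kappa^4)^d\big]^r\le(48n^4\kappa^2)^{dr}\le\kappa^{dr}. \tag*{\qedhere}
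\end{align*}
\end{proof}

\subsection{The number of calls in one proximal step}

\begin{thm}\label{main}
There is an absolute constant $c>0$ such that, for all $1\le m<n$,
\begin{align*}
c\,\frac{n(n-m)}m\le N(n,m)\le3\,\frac{n(n-m)}m .
\end{align*}
\end{thm}
\begin{proof}
The upper bound is Proposition \ref{upper}(i). For the lower bound, see Appendix \ref{appA}.
\end{proof}

The high accuracy in Definition \ref{problem} accounts for at most a logarithmic factor.

\begin{cor}\label{half}
Suppose that an algorithm makes $N$ calls of dimension $m$. Suppose also that, for every $\bx$ and every $f$ equal to $f_H$ plus a linear function, with $0\preceq H\preceq n^{60}I$, its output satisfies
$\E\|\hat\by-\prox_f(\bx)\|\le\frac12\|\bx-\prox_f(\bx)\|$.
Then $N=\Omega\big(n(n-m)/(m\log n)\big)$.
\end{cor}
\begin{proof}
For every $\bx$, the point $\prox_{f_H}(\bb)$ is the proximal point at $\bx$ of the function $\bu\mapsto f_H(\bu)+(\bx-\bb)^\top\bu$. By Lemma \ref{sim}, we can thus restart the algorithm from its own output without changing the target. The initial error $\|\bb-\prox_{f_H}(\bb)\|$ is at most $1$. After $\lceil\log_2(3n^{90})\rceil$ runs, the expected error is at most $n^{-90}/3$. Apply Markov's inequality and Theorem \ref{main}.
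\end{proof}

\section{Conclusions}\label{conc}

In the worst case over convex quadratics, one proximal step costs $\Theta(n^2)$ directional proximal steps, and $\Theta(n(n-m)/m)$ proximal steps of dimension $m$. For $m\le n/2$, no choice of subspaces or parameters improves by more than a constant factor on reading the whole Hessian, $m$ entries at a time. The hard instances have condition numbers that are large powers of $n$. We have not determined the cost when the product of $t$ and the smoothness constant is moderate, nor whether the logarithm in Proposition \ref{upper}(ii) is necessary.

\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

We use $k,d,r,\kappa$ from Section \ref{exposed}. At least one call is always needed, and $nk/m\le k(k+1)$. By decreasing $c$, we may therefore assume that $k$, and hence $n$, is large. In particular, $r\ge k/33$ and $dr\ge k^2/300$.

Suppose that an algorithm computes the proximal step with $1\le N\le10^{-5}nk/m$ calls, and put $q=(m+1)N$. Then $mN\le n^2$, and
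\begin{align}\label{budget}
65q\le dr\quad\text{if }m\le n/2,\qquad\qquad 33N\le r\quad\text{if }m>n/2 .
\end{align}

\paragraph{Step 1: the random instance.}
Let $Q$ be a uniformly random frame, let $G\in\Sym^d_+$ be as in Section \ref{lower}, and let $Z$ be uniform in the unit Frobenius ball of $\Sym^n$, all independent. Put $\theta=\kappa^6=n^{-30}$ and
\begin{align*}
H_0=(I-QQ^\top)+\theta\,QGQ^\top,\qquad H=H_0+\theta^2(I+Z).
\end{align*}
We always have $H\succeq H_0\succeq0$. On the event $\mathcal G$ of (\ref{good}),
\begin{align}\label{spec}
n^{-32}I\preceq H_0\preceq I,\qquad H\preceq(1+2\theta^2)I .
\end{align}
Run the algorithm on $f_{tH}$ with $t=n^{60}/2$, answering its calls by calls to $f_H$ (Lemma \ref{sim}). It succeeds with probability at least $\frac23(1-2/n)>\frac12$. By Lemma \ref{lusin}, some deterministic algorithm with $N$ noisy calls to $f_H$ has an output $\hat\by$ with
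\begin{align}\label{success}
\Pr\big(\|\hat\by-(I+tH)^{-1}\bb\|\le2n^{-90}\big)>\tfrac12 .
\end{align}
Let $\tau$ be its transcript. Steps 2 and 3 show that
\begin{align}\label{unexposed}
\Pr(\mathcal G\text{ holds and }Q\text{ is exposed})\le n^{-4dr}.
\end{align}

\paragraph{Step 2: proof of (\ref{unexposed}) for $m\le n/2$.}
We compare the transcript with one that is independent of $Q$. Let $\mathcal B$ be the Frobenius ball of radius $n^2$ about $0$ in $\Sym^n$, and let $p_0(\tau)$ be the average of $\Lambda_\tau$ over $\mathcal B$. By (L3), $\int p_0\le1$.

We need the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $K$ is a convex body of dimension at most $D$, $A\subset K$ has positive measure, and $J$ is a polynomial of degree at most $q$, then
\begin{align*}
\sup_K|J|\le\big(4D\,|K|/|A|\big)^q\sup_A|J| .
\end{align*}
Take for $A$ the set where $|J|$ is at most twice its average over $K$. It follows that $\sup_K|J|$ is at most $2(8D)^q$ times that average.

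Fix $\tau$, $Q$, and a matrix $G$ satisfying (\ref{good}). Then $H$ is uniform in a ball of radius $\theta^2$, on which $\|H\|_F\le2\sqrt n$. By (L1), $\Phi_\tau(H)$ depends only on $\Pi H$, where $\Pi$ is an orthogonal projection in $\Sym^n$ of rank $q'\le q$. The projection of the uniform distribution on a ball of radius $R$ has density
\begin{align*}
\alpha R^{-q'}\big(1-s^2/R^2\big)_+^{(D-q')/2}
\end{align*}
at distance $s$ from the projected center, where $\alpha$ depends only on $D$ and $q'$. Since $(1-4/n^3)^{D/2}\ge1/2$, the density of $\Pi H$ is everywhere at most $2(n^2/\theta^2)^q$ times the corresponding density for $\mathcal B$. On each fiber of $\Pi$ in $\mathcal B$, bound $|J_\tau|$ by its supremum, and apply the Remez inequality using (L2). This gives
\begin{align*}
\E_Z\Lambda_\tau(H)\le4\big(8Dn^2/\theta^2\big)^q\,p_0(\tau)\le n^{65q}p_0(\tau).
\end{align*}
For fixed $\tau$, Lemma \ref{haar} with $Y=\{0\}$ bounds the measure of the exposed frames by $n^{-5dr}$. Integrating over $Q$, $G$ and $\tau$, and using (\ref{budget}), proves (\ref{unexposed}).

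\paragraph{Step 3: proof of (\ref{unexposed}) for $m>n/2$.}
Fix $\tau$, and draw $(Q,G,Z)$ from its unconditional distribution. Let $Y=\spn\{\bu_j,H\bu_j:j\le N\}$, so that $\dim Y\le2N\le r$. Draw $O$ uniformly from the orthogonal maps fixing $Y$ pointwise. The substitution
\begin{align*}
(Q,G,Z)\mapsto(OQ,\ G,\ OZO^\top)
\end{align*}
replaces $H$ with $OHO^\top$. It preserves each $H\bu_j$, and hence $\Phi_\tau(H)$.

The substitution also preserves the distribution of the triple. To see this, consider the compact group of orthogonal maps fixing all the $\bu_j$. The original distribution is invariant under this group. So is the new one, because the construction is equivariant. The substitution keeps each triple in its orbit, and an invariant distribution is determined by the distribution of the orbit.

Now suppose that $\mathcal G$ holds. The matrix $I-H_0$ has rank at most $d$. By (\ref{spec}), the eigenvalues of $I+P^\top H_0P$ relative to $I+P^\top P$ lie in $[n^{-32},1]$, and all but at most $d$ of them equal $1$. Consequently, for every $P$,
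\begin{align*}
n^{-32d}\le\frac{\det(I+P^\top HP)}{\det(I+P^\top P)}\le(1+2\theta^2)^n\le2 .
\end{align*}
The same bounds hold for $OHO^\top$, so $\Lambda_\tau(OHO^\top)\le n^{33dN}\Lambda_\tau(H)$. By Lemma \ref{haar},
\begin{align*}
\E\big[1_{\mathcal G}\,1_{\{Q\text{ exposed}\}}\Lambda_\tau(H)\big]
=\E\big[1_{\mathcal G}\,1_{\{OQ\text{ exposed}\}}\Lambda_\tau(OHO^\top)\big]
\le n^{33dN-5dr}\,\E\Lambda_\tau(H).
\end{align*}
Integrating over $\tau$ and using (\ref{budget}) proves (\ref{unexposed}).

\paragraph{Step 4: a hidden frame has a flat chord.}
Suppose that $Q$ is hidden from $\tau$, with subspace $F$. We choose $\Delta\in\Sym^d$ such that
\begin{align*}
\|\Delta\|_F=1,\qquad\tr\Delta=0,\qquad\Delta F=\{0\},
\end{align*}
and such that $Q\Delta Q^\top$ is annihilated by the $q$ functionals in (L1).

If $m\le n/2$, this is possible because the symmetric matrices supported on $F^\perp$ form a space of dimension at least $d^2/8>q+1$. If $m>n/2$, take $\Delta$ supported on the orthogonal complement of $F+\spn\{Q^\top\bu_j\}$, which has dimension at least $d/2-N\ge2$. All the conditions on $F$ and $\Delta$ are semialgebraic in $Q$, $P_j$ and $\bu_j$. Hence $\Delta$ can be chosen as a Borel function of $(Q,\tau)$ alone. For exposed frames, let $\Delta$ be any fixed nonzero traceless matrix.

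Condition on $(Q,Z)$, and view $\Lambda_\tau(H)$ as the likelihood of $G$. We claim that the chord in direction $\Delta$ is flat whenever $\mathcal G$ holds and $Q$ is hidden. Replacing $G$ with $G+s\Delta$ adds $s\theta Q\Delta Q^\top$ to $H$, which leaves $\Phi_\tau$ unchanged. To control $J_\tau$, take a unit vector $\be\in E_j$, and put $\bz=Q^\top\be$ and $h=\|\be-Q\bz\|$. On $\mathcal G$,
\begin{align*}
\be^\top H\be\ge h^2+\theta n^{-2}\|\bz\|^2 .
\end{align*}
If $h>\kappa^2$, then $\theta|\bz^\top\Delta\bz|\le\kappa^6\le\kappa^2h^2$. If $h\le\kappa^2$, then the unit vector $Q\bz/\|\bz\|$ is at distance $h$ from the line $\R\be$. Definition \ref{hiddendef} then gives $\dist(\bz,F)\le2\kappa\|\bz\|$, so $|\bz^\top\Delta\bz|\le4\kappa^2\|\bz\|^2$. In both cases,
\begin{align*}
\theta\,|\be^\top Q\Delta Q^\top\be|\le4\kappa^2n^2\,\be^\top H\be .
\end{align*}
Along the chord, $|s|\le2\tr G\le2n^3$. Each matrix $I+P_j^\top HP_j$ therefore stays between $1-8n^{-5}$ and $1+8n^{-5}$ times its value at $G$, in the semidefinite order. Since $mN\le n^2$, the product $J_\tau$ varies by a factor of at most $2$. This proves the claim.

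\paragraph{Step 5: conclusion.}
Put $\hat\bx=t\hat\by$. On the intersection of $\mathcal G$ with the event in (\ref{success}), the inequalities (\ref{resid}) and (\ref{spec}) give $\|\hat\bx\|\le2n^{32}$ and $\|H\hat\bx-\bb\|\le4n^{-28}$. Since $Q^\top H=\theta GQ^\top+\theta^2Q^\top(I+Z)$, we obtain
\begin{align*}
\|G(\theta Q^\top\hat\bx)-Q^\top\bb\|\le4n^{-28}+2\theta^2\|\hat\bx\|\le8n^{-28}.
\end{align*}
The first column of $Q$ is a uniform unit vector, so $\|Q^\top\bb\|\ge1/n$ except with probability $n^{-1/2}$. Conditionally on such a pair $(Q,Z)$, apply Lemma \ref{chord} with
\begin{align*}
\bc=\frac{Q^\top\bb}{\|Q^\top\bb\|},\qquad\bx_\tau=\frac{\theta Q^\top\hat\bx}{\|Q^\top\bb\|},\qquad\epsilon=8n^{-27}.
\end{align*}
Together with (\ref{unexposed}) and Step 4, this bounds the probability in (\ref{success}) by
\begin{align*}
\frac2n+n^{-1/2}+n^{-4dr}+12\,n^{7/4}\sqrt{8n^{-27}}<\frac12 ,
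\end{align*}
which is a contradiction. \qed

\section{Proof of Proposition \ref{upper}(ii)}\label{appB}

We adapt the random finite-difference argument of \cite{LSV}. Translate $\bb$ to the origin, let $B$ be the unit ball, and put $\gamma=\epsilon^2/4$. We first show that for any $\bc\in B$, $\lceil n/m\rceil$ calls give, with probability as close to $1$ as desired, a vector $\bg$ such that
\begin{align}\label{cut}
f(\bz)\ge f(\bc)+\bg^\top(\bz-\bc)-\gamma\qquad\text{for all }\bz\in B .
\end{align}
Draw $\by$ uniformly from $\bc+[-\rho,\rho]^n$, with $\rho$ small. For small $h>0$, put
\begin{align*}
\omega=\sum_{i=1}^n\big[f(\by+h\be_i)+f(\by-h\be_i)-2f(\by)\big],\qquad
\hat g_i=\frac{f(\by+h\be_i)-f(\by-h\be_i)}{2h}.
\end{align*}
Integration along each coordinate gives $\E\omega\le nLh^2/\rho$.

The convex function $\psi(\bz)=f(\by+\bz)-f(\by)-\hat\bg^\top\bz$ vanishes at $0$ and is at most $\omega/2$ at the points $\pm h\be_i$. Hence $|\psi|\le\omega/2$ on their convex hull, which contains the ball of radius $h/\sqrt n$. It follows that every subgradient of $f$ at a point within $h/(2\sqrt n)$ of $\by$ is within $2\sqrt n\,\omega/h$ of $\hat\bg$.

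Split the coordinates into $\lceil n/m\rceil$ blocks. For each block, make a call at $\by$ with $P$ equal to $\sqrt s$ times the corresponding columns of the identity, where $s=h/(2L\sqrt n)$. The minimizing point is within $sL$ of $\by$, and $-\bw^*/\sqrt s$ is that block of a subgradient at this point. Assemble the blocks into $\bg$. The expected distance from $\bg$ to a subgradient at $\by$ is $O(n^2Lh/\rho)$. Taking first $\rho$ and then $h$ sufficiently small gives (\ref{cut}).

Now apply the center-of-gravity method on $B$ to $\phi=f+\frac12\|\cdot\|^2$, whose minimizer is $\bx^*=\prox_f(0)\in B$. At each center $\bc$, retain the half-space $(\bg+\bc)^\top(\bz-\bc)\le0$. If $\bg+\bc=0$, stop, since (\ref{cut}) then gives $\phi(\bc)\le\phi(\bx^*)+\gamma$. By Gr\"unbaum's theorem \cite{Gru}, each cut retains at most a fraction $1-1/e$ of the volume.

Put $\alpha=\gamma/(4L)$. After $O(n\log(L/\epsilon))$ cuts, some point $\bz$ of $(1-\alpha)\bx^*+\alpha B$ has been removed. Since $\phi$ is $2L$-Lipschitz on $B$, (\ref{cut}) shows that the center that removed $\bz$ satisfies $\phi(\bc)\le\phi(\bz)+\gamma\le\phi(\bx^*)+2\gamma$. Evaluate $\phi$ at every center, using $P=0$, and output the best one. By strong convexity, it lies within $\sqrt{4\gamma}=\epsilon$ of $\bx^*$. \qed

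\end{document}
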